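# Optimal Functional Estimation in Infinite-Armed Bandits, One Arm at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pulls are needed to estimate a functional of the unknown distribution from which the arms of a bandit are drawn. For every affine functional, every convex class of distributions and every reward model with finitely many outcomes, we determine the minimax sample complexity within a factor of 6: it is the cost of distinguishing the hardest pair of distributions. It is attained by applying one fixed sampling rule to fresh arms and averaging a score. The characterization extends, up to absolute constants, to all functionals with convex sublevel and superlevel sets. For Gaussian rewards and bounded densities we give an explicit formula. We also prove that tail probabilities, the median and the Benjamini–Hochberg threshold require $\Theta(\epsilon^{-2}\log^2(1/\epsilon)\log(1/\delta))$ pulls.

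## 1 Introduction

Many estimation tasks concern a population whose members can only be measured with noise. The learner must decide both how many members to examine and how long to examine each. In the infinite-armed bandit model (Berry et al., 1997), each member is an arm drawn from an unknown reservoir distribution $F$, and each measurement is a pull. We wish to estimate a functional $\psi(F)$ with as few pulls as possible.

Three applications illustrate the problem. In crowdsourcing, an arm is an item, a pull is a noisy label, and we want the fraction of positive items (Lee and Valiant, 2021). In permutation testing, an arm is a hypothesis, a pull is a Bernoulli sample of its $p$-value, and we want the Benjamini–Hochberg (BH) threshold (Zhang et al., 2019). In learning with costly attributes, an arm is an example, a pull reveals a chosen attribute, and we want the risk of a predictor (Cesa-Bianchi et al., 2011).

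Optimal rates have so far been found for particular functionals or families, each with its own algorithm and lower bound. What determines the rate in general has remained open. The difficulty is that an algorithm may interleave arms, return to old ones, and use one arm's rewards to decide how to sample another. Even the cost of a fixed sampling rule depends on the unknown $F$.

We show that, for affine functionals on convex classes, all this freedom is worth at most a constant factor. The idea is to charge for pulls multiplicatively, inside the Hellinger affinity. The charged affinity factors across arms, which lets us extract a single-arm rule from any algorithm. It is also concave in the pair of reservoirs, which lets one rule serve all pairs.

### 1.1 Outline

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the sampling scheme and the main theorem. Section 5 treats nonlinear functionals and Gaussian rewards, and Section 6 derives sharp rates for three examples. Section 7 lists remaining questions. Complete proofs are in the appendices.

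## 2 Related work

### 2.1 Functionals of arm means

Wang et al. (2022) formulated functional estimation in infinite-armed bandits. They analyzed the mean, median, maximum and trimmed mean, leaving other functionals such as the BH threshold open. Their rate for the median is about $\epsilon^{-5/2}$, under local assumptions that differ from our global density bound. Lee and Valiant (2021) found the optimal rate for the fraction of positive coins under a gap assumption. Their lower bound reduces adaptive algorithms to single-coin ones through Hellinger distance, and our Lemma 1 is a multiplicative counterpart of that reduction. Multiplicative potentials also appear in risk-sensitive bandits (Denardo et al., 2007).

For a smooth function of finitely many means, Baharav et al. (2022) use Neyman allocation to obtain a cost governed by the squared $\ell_1$ norm of the gradient. Section 5.2 uses this allocation.

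### 2.2 Nested Monte Carlo

An affine functional of the arm means is a nested expectation. Giles and Haji-Ali (2019) combined multilevel Monte Carlo with the adaptive inner sampling of Broadie et al. (2011) to estimate tail probabilities at cost $O(\epsilon^{-2}\log^2(1/\epsilon))$. The upper bounds in Section 6 use their method; our contribution there is the matching lower bound. Drawing a random level for each sample is the device of Rhee and Glynn (2015).

Recent preprints study optimal rates for convex and Lipschitz integrands (Dewasurendra, 2026a,b; see also arXiv:2612.50848). We have not compared their statements with ours, and they may overlap with special cases of Theorem 3.

### 2.3 Tightness of two-point bounds

For i.i.d. data, two-point bounds are tight for affine functionals on convex classes (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). We use Donoho and Liu's search by tests and Juditsky and Nemirovski's saddle-point construction of a score. Rohde and Steinberger (2020) prove a related result under local privacy. In these works every sample has the same cost and cannot be resumed.

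Ben-David and Blais (2020) prove a minimax theorem for ratios of cost to Hellinger-type scores, and apply it to the query complexity of Boolean functions. In our language, that application tests whether all arms lie in $f^{-1}(0)$ or all lie in $f^{-1}(1)$. We treat arbitrary convex classes and real-valued targets, at every confidence level.

## 3 Problem Formulation

Arms have hidden types drawn independently from $F$. A pull selects a fresh or old arm and a query $a$, and returns an outcome $y$. The law of $y$ is a known function of the query, the arm's type and that arm's own history. Theorems 1 and 2 assume finite sets of queries and outcomes, whose sizes enter no bound.

For a single-arm history $u=(a_1,y_1,\dots,a_t,y_t)$, write $|u|=t$. Let $F(u)$ be the probability that a fresh arm gives these outcomes to these queries. It is affine in $F$, and $\sum_yF(uay)=F(u)$.

The reservoir lies in a known class $\mathcal F$. Throughout, $0<\delta\le1/16$, algorithms may be randomized, and budgets hold on every run. We compare two quantities.

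- $N^*(\epsilon,\delta)$ is the least budget with which some algorithm achieves $\mathbb P_F(|\hat\psi-\psi(F)|>\epsilon)\le\delta$ for all $F\in\mathcal F$.
- $N_2(\Delta,\delta)$ is the least $N$ such that every pair $F,G\in\mathcal F$ with $\psi(G)-\psi(F)>\Delta$ is *$(N,\delta)$-distinguishable*. This means that some algorithm with budget $N$, designed for that pair, identifies the reservoir with error at most $\delta$ under each.

An estimator yields a test, so $N_2(2\epsilon,\delta)\le N^*(\epsilon,\delta)$.

## 4 Single-Arm Sampling Scheme

A *rule* is a finite decision tree that pulls one arm at least once and then discards it. A *randomized rule* is a distribution over rules. A *score* is a real function of the chosen rule and the leaf reached.

To compare a rule's information with its cost, fix $z>1$ and define
$$
A^z_\tau(F,G)=\sum_{u\text{ leaf of }\tau}z^{|u|}\sqrt{F(u)G(u)}. \tag{1}
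$$
Informally, $A^z_\tau(F,G)<1$ says that repeating $\tau$ reduces the error of a test between $F$ and $G$ by a factor $z$ per pull. We find one randomized rule that does this for every well-separated pair, and use it as follows.

> **Algorithm 1: Score averaging**
>
> 1. **Input:** a randomized rule, a score, and a target $T>0$.
> 2. While fewer than $T$ pulls have been made, run the rule to completion on a fresh arm and record its score.
> 3. **Return** the average score.

**Theorem 1.** *Let $\mathcal F$ be convex, let $\psi$ be bounded and affine, and let $\epsilon'>\epsilon>0$. Put $N=N_2(2\epsilon,\delta)$. If $1\le N<\infty$, there are a randomized rule and a score such that, for every $T$, Algorithm 1 makes at most $T+N$ pulls and*
$$
\mathbb P_F\big(|\hat\psi-\psi(F)|\ge\epsilon'\big)\le 2(4\delta)^{T/(2N)}\qquad\text{for all }F\in\mathcal F.
$$
*In all cases,*
$$
N^*(\epsilon',\delta)\le 6\,N_2(2\epsilon,\delta)\le 6\,N^*(\epsilon,\delta).
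$$

The proof, in Appendix A, has three steps. Each pair's test yields a rule for which (1) is below 1. Two applications of the minimax theorem turn these rules into a common rule and score. A supermartingale then controls the average, although the number of arms is random.

### 4.1 Which adaptivity matters

Algorithm 1 adapts within an arm, but carries only a sum and two counters from one arm to the next. Theorem 1 says that no further adaptivity improves the minimax rate. This contrasts with general testing problems, where restricting the flow of information between samples can have exponential cost (Adar and Fischer, 2024).

The proof also reduces $N_2$ to optimal stopping. Set $z^N=(4\delta)^{-1/2}$ and minimize (1) over rules of depth at most $N$, by backward induction. If the pair is $(N,\delta)$-distinguishable, the minimum is below 1, by Lemma 1. If the minimum is below 1, the pair is $(5N,\delta)$-distinguishable, by the test in Appendix B.2.

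## 5 Extensions

### 5.1 Functionals defined by thresholds

Call $\psi$ *quasi-affine* if $\{\psi\le t\}$ and $\{\psi>t\}$ are convex subsets of $\mathcal F$ for every $t$. Examples are quantiles, the top of the support, and ratios of affine functionals with positive denominator. The BH threshold is quasi-affine on concave distribution functions. For such functionals we narrow an interval around $\psi(F)$, using a new rule in each round.

**Theorem 2.** *There is an absolute constant $C$ such that, for every convex $\mathcal F$ and bounded quasi-affine $\psi$,*
$$
N_2(2\epsilon,\delta)\le N^*(\epsilon,\delta)\le C\,N_2(\epsilon/3,\delta).
$$
*The upper bound is attained without returning to any arm.*

The search costs no logarithmic factor, and no growth condition on $N_2$ is needed. Appendix B shows that convexity makes the early rounds geometrically cheaper.

### 5.2 Gaussian rewards

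Now let a pull of an arm with mean $\theta$ return $\mathcal N(\theta,1)$. Let $\mathcal D$ be the class of reservoirs on $\mathbb R$ with density at most 1. For $x\in\mathbb R$ and $0<h\le1$, define the bump
$$
b_{x,h}(\theta)=e^{-(\theta-x)^2/(2h^2)}.
$$
Let $\|v\|_B$ be the infimal total variation of a signed measure $\nu$ with $v=\int b_{x,h}\,d\nu(x,h)$. This is the norm of Meyer's (1992) bump algebra, a form of the Besov space $B^1_{1,1}$, with widths restricted to at most 1. Set
$$
K_g(\epsilon)=\inf\{\|v\|_B:\ \|g-v\|_{L^1}\le\epsilon\}.
$$

We can estimate a bump of width $h$ with variance $O(h)$ using $O(1/h)$ expected pulls. Every bump therefore has bounded variance per unit cost. Dividing the pulls in proportion to $|\nu|$ gives the following rate.

**Theorem 3.** *Let $g$ be integrable and vanish outside $[-1,1]$, and let $\psi(F)=\int g\,dF$ on $\mathcal D$. For absolute constants $c,C>0$,*
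$$
c\,\frac{K_g(C\epsilon)^2}{\epsilon^2}\log\frac1\delta\ \le\ N^*(\epsilon,\delta)\ \le\ C\,\frac{K_g(\epsilon/2)^2}{\epsilon^2}\log\frac1\delta .
$$

In particular, the rate $\epsilon^{-2}$ is attainable exactly when $K_g$ is bounded. The proof, in Appendix C, is direct and does not use Theorem 1.

### 5.3 Lower bound

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The information in one pull is controlled by the dual norm
$$
\|w\|_*=\sup_{x\in\mathbb R,\ 0<h\le1}\Big|\int b_{x,h}(\theta)w(\theta)\,d\theta\Big|.
$$

**Proposition 1.** *Let $\|w\|_\infty\le1/2$ and $\int w\varphi=0$. If the reservoirs with densities $\varphi$ and $(1+w)\varphi$ are $(N,\delta)$-distinguishable from Gaussian rewards, then*
$$
N\ge\frac{\log(1/(4\delta))}{4\|w\|_*^2}.
$$

## 6 Applications

A perturbation shaped like $\eta/\theta$ has dual norm $O(\eta)$, but moves mass of order $\eta\log(1/\eta)$ across the origin. This forces a squared logarithm in the following problems. Here $F(t)$ denotes the distribution function of the arm means.

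**Corollary 1.** *For sufficiently small $\epsilon$, each of the following problems has*
$$
N^*(\epsilon,\delta)=\Theta\big(\epsilon^{-2}\log^2(1/\epsilon)\log(1/\delta)\big).
$$

*(a) Estimating $F(0)$ on $\mathcal D$, with Gaussian rewards.*

*(b) Estimating the median, with Gaussian rewards, over those $F\in\mathcal D$ that have density at least $1/10$ on $[-1,1]$ and satisfy $F(-1)<1/2<F(1)$.*

*(c) Estimating the BH threshold $\max\{t:F(t)\ge t/\alpha\}$, with Bernoulli rewards, over concave $F$ on $[0,1]$ with $F(\gamma)\ge2\gamma/\alpha$. Here $\alpha\in(0,1)$ is fixed, $\gamma>0$ is fixed and sufficiently small, and the constants depend on both.*

Thus the rate of Giles and Haji-Ali (2019) cannot be improved by any adaptive algorithm. The proof is in Appendix D.

## 7 Conclusions and Future Work

We characterized the minimax cost of estimating affine and quasi-affine functionals over convex classes, and showed that it is attained one arm at a time. Three questions remain. The rule in Theorem 1 comes from a finite convex problem that may be exponentially large, and we do not know when it can be found efficiently. Our guarantees are minimax, so information shared across arms may still help on easy instances. Finally, Theorem 2 does not cover vector-valued targets or functionals with nonconvex level sets, such as the trimmed mean.

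## Appendix A: Proof of Theorem 1

**Proof sketch:** Lemma 1 extracts a rule from each test. Lemma 2 combines the rules and constructs the score. Optional stopping finishes the proof.

### A.1 Every test contains a good rule

**Lemma 1.** *Let $N\ge1$ and $z^N=(4\delta)^{-1/2}$. There is $\zeta=\zeta(N,\delta)>0$ such that every $(N,\delta)$-distinguishable pair has a rule $\tau$ of depth at most $N$ with $A^z_\tau(F,G)\le1-\zeta$.*

*Proof.* Fix $z_1>z$ with $z_1^{-N}>2\sqrt{\delta(1-\delta)}$. Suppose that $A^{z_1}_\tau(F,G)\ge1$ for every rule of depth at most $N$. Define
$$
V(u)=\min\Big\{z_1^{|u|}\sqrt{F(u)G(u)},\ \min_a\sum_yV(uay)\Big\},
$$
omitting the second term when $|u|=N$. Our supposition says that $V(\emptyset)=1$.

Pad the test to exactly $N$ pulls and fix its random seed. A transcript consistent with the test consists of arm histories $u_1,u_2,\dots$, and has probability $\prod_iF(u_i)$ under $F$. Let $S_t$ be the sum of $\prod_iV(u_i)$ over the consistent transcripts with $t$ pulls.

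A pull replaces one factor $V(u)$ by $\sum_yV(uay)\ge V(u)$. This includes pulls of fresh arms, because $V(\emptyset)=1$. Hence
$$
1=S_0\le S_N\le z_1^N\sum_{\text{transcripts}}\sqrt{\mathbb P_F\,\mathbb P_G}.
$$
Averaging over the seed shows that the two joint laws of seed and transcript have Hellinger affinity at least $z_1^{-N}$.

Let $e_0,e_1\le\delta$ be the errors of the test. Cauchy–Schwarz on its two decision regions bounds the same affinity by
$$
\sqrt{e_0(1-e_1)}+\sqrt{e_1(1-e_0)}\le2\sqrt{\delta(1-\delta)},
$$
a contradiction. So some rule has $A^{z_1}_\tau<1$. Its leaves have length at least 1, so $A^z_\tau\le z/z_1$. Take $\zeta=1-z/z_1$. ∎

### A.2 One rule serves all pairs

We use Sion's (1958) theorem in the following form. If a continuous function is concave in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, then the supremum over the first and the infimum over the second commute. Below, $\ell$ is the number of pulls made by a rule.

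**Lemma 2.** *Let $\mathcal F_0,\mathcal F_1$ be nonempty convex classes, with bounded affine functions $d_0,d_1$ on them. Let $z>1$, $L\ge1$ and $\zeta>0$. Suppose that every $(F,G)\in\mathcal F_0\times\mathcal F_1$ satisfies*
$$
\min\Big\{d_0(F)+d_1(G),\ \min_{\operatorname{depth}(\tau)\le L}A^z_\tau(F,G)-1\Big\}\le-\zeta. \tag{2}
$$
*Then there are a randomized rule of depth at most $L$, a score $s$ and $\kappa>0$ such that, for all $F\in\mathcal F_0$ and $G\in\mathcal F_1$,*
$$
\mathbb E_F\big[z^\ell e^{\kappa(s+d_0(F))}\big]\le1,\qquad \mathbb E_G\big[z^\ell e^{\kappa(-s+d_1(G))}\big]\le1. \tag{3}
$$

*Proof.* Identify $F\in\mathcal F_i$ with the finite vector $((F(u))_{|u|\le L},d_i(F))$ and take closures. The two classes become compact and convex, and (2) persists by continuity.

The finitely many functions in (2) are continuous and concave in $(F,G)$. By the minimax theorem, there are $t\in[0,1]$ and a distribution $q$ over rules such that
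$$
t(A_q-1)+(1-t)(d_0+d_1)\le-\zeta
$$
everywhere, where $A_q=\sum_\tau q(\tau)A^z_\tau$. After a small change in $t$, we have $t\in(0,1)$ and the bound $-\zeta/2$. Put $\kappa=2(1-t)/t$. Since $\log A\le A-1$,
$$
2\log A_q+\kappa(d_0+d_1)\le-\zeta/t. \tag{4}
$$

For a rule and leaf $\omega=(\tau,u)$, set $m_F(\omega)=q(\tau)z^{|u|}F(u)$. For a real vector $\xi$ indexed by $\omega$, define
$$
\Lambda(\xi;F,G)=\Big[\log\sum_\omega m_Fe^{\xi}+\kappa d_0(F)\Big]+\Big[\log\sum_\omega m_Ge^{-\xi}+\kappa d_1(G)\Big].
$$
This function is finite, continuous, convex in $\xi$ and concave in $(F,G)$. Taking $e^{2\xi}=(m_G+\eta)/(m_F+\eta)$ and letting $\eta\downarrow0$ shows that $\inf_\xi\Lambda$ is at most the left side of (4).

The minimax theorem now gives one $\xi$ with $\max_{F,G}\Lambda<0$. This maximum is the sum of the maxima of the two brackets. Adding a constant to $\xi$ raises one bracket and lowers the other equally, so we can make both maxima nonpositive. Then $s=\xi/\kappa$ satisfies (3). ∎

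### A.3 Error and number of pulls

If $N=\infty$ there is nothing to prove. If $N=0$, the range of $\psi$ has length at most $2\epsilon$, and we output its midpoint.

Otherwise take $z$ as in Lemma 1, and set
$$
L=N,\qquad\mathcal F_0=\mathcal F_1=\mathcal F,\qquad d_0=-\psi-\epsilon',\qquad d_1=\psi-\epsilon'.
$$
A pair with $\psi(G)-\psi(F)\le2\epsilon$ has $d_0+d_1\le-2(\epsilon'-\epsilon)$. Every other pair is covered by Lemma 1. Thus Lemma 2 applies.

Run Algorithm 1 with the resulting rule and score. By (3), for either sign,
$$
\prod_{i\le n}z^{\ell_i}\exp\big(\kappa[\pm(s_i-\psi(F))-\epsilon']\big)
$$
is a nonnegative supermartingale in $n$. The algorithm stops after at most $\lceil T\rceil$ arms, with $T\le\sum_i\ell_i\le T+N$. If its average errs by $\epsilon'$ or more, one of the two products is at least $z^T$.

Optional stopping and Markov's inequality bound this probability by $2z^{-T}=2(4\delta)^{T/(2N)}$. For $T=5N$ this equals $64\delta^{5/2}\le\delta$, and at most $6N$ pulls are made. ∎

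## Appendix B: Proof of Theorem 2

**Proof sketch:** a pair that is $m$ times farther apart can be tested about $m$ times faster. The cost of an interval search is therefore dominated by its last rounds.

Put $\Delta=\epsilon/3$ and $N=N_2(\Delta,\delta)$. As before, assume $1\le N<\infty$. With $z$ from Lemma 1, let $\lambda=\log z$, so that $\lambda\ge\log(1/\delta)/(4N)$.

### B.1 Distant pairs are cheaper

**Lemma 3.** *Let $m\ge2$ be an integer and $\mu=(m-1)\lambda$. If $F,G\in\mathcal F$ and $\psi(G)-\psi(F)>m\Delta$, then some rule $\tau'$ of depth at most $3/\mu$ satisfies $A_{\tau'}^{\exp(\mu/20)}(F,G)\le1-\mu/40$.*

*Proof.* Cut the segment from $F$ to $G$ into $m$ equal pieces. Across one of them, $\psi$ increases by more than $\Delta$. Its endpoints have the form
$$
(1-\tfrac1m)M+\tfrac1mF\qquad\text{and}\qquad(1-\tfrac1m)M+\tfrac1mG,
$$
where $M$ is a mixture of $F$ and $G$. Let $\tau$ be the rule that Lemma 1 gives for these endpoints. Concavity of (1) yields
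$$
(m-1)A^z_\tau(M,M)+A^z_\tau(F,G)\le m.
$$

Let $\bar\ell=\mathbb E_M\ell\ge1$, and let $H=\frac12\sum_u(\sqrt{F(u)}-\sqrt{G(u)})^2$, summed over the leaves of $\tau$. We have $A^z_\tau(M,M)\ge1+\lambda\bar\ell$ and $A^z_\tau(F,G)\ge1-H$. Therefore $H\ge\mu\bar\ell$, and in particular $\mu\le1$.

Truncate $\tau$ at depth $\lfloor3/\mu\rfloor$ to obtain $\tau'$, and define $H'$ from its leaves. For every history $u$, since $M(u)\ge\min\{F(u),G(u)\}$,
$$
\sqrt{F(u)G(u)}\le\tfrac32M(u)+\tfrac12\big(\sqrt{F(u)}-\sqrt{G(u)}\big)^2. \tag{5}
$$
By Markov's inequality, the new leaves have total $M$-probability at most $\mu\bar\ell/3$. The loss $H-H'$ is at most the sum of $\sqrt{F(u)G(u)}$ over these leaves. By (5), $H-H'\le\mu\bar\ell/2+H'$, so $H'\ge\mu\bar\ell/4$.

On the leaves of $\tau'$ we have $e^{\mu|u|/20}\le1+\mu|u|/10$. Applying (5) again,
$$
A_{\tau'}^{\exp(\mu/20)}\le1-H'+\frac\mu{10}\Big(\frac32\bar\ell+\frac3\mu H'\Big)\le1-\frac{H'}{10}\le1-\frac\mu{40}.\qquad∎
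$$

### B.2 Error and number of pulls

Lemma 2 with $d_0=d_1=0$ gives a test. Run Algorithm 1 and choose $\mathcal F_1$ exactly when the average is nonnegative. By the argument of A.3, this test errs with probability at most $z^{-T}$ on either class and makes at most $T+L$ pulls, where $z$ and $L$ are the values used in Lemma 2.

Start from an interval containing the range of $\psi$. While the current interval $[a,a+W]$ has $W\ge6\Delta$, test the convex classes
$$
\mathcal F_0=\{\psi\le a+W/3\}\qquad\text{and}\qquad\mathcal F_1=\{\psi>a+2W/3\}.
$$
Discard the outer third belonging to the rejected class. An empty class is rejected without sampling. The interval can lose $\psi(F)$ only if $F$ lies in the rejected class. When $W<6\Delta$, return the midpoint, which is within $\epsilon$ of every point of the interval.

Lemma 3 applies to every pair in these classes, with $m=\lfloor W/(3\Delta)\rfloor$ and $m-1\ge W/(9\Delta)$. In the $j$-th round from the end, $W\ge6\Delta(3/2)^{j-1}$, so $\mu\ge(3/2)^{j-2}\lambda$. Give this round error probability $2^{-j}\delta$. The total error is at most $\delta$, and the number of pulls is at most
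$$
\sum_{j\ge1}\frac{20\log(2^j/\delta)+3}{(3/2)^{j-2}\lambda}=O\Big(\frac{\log(1/\delta)}{\lambda}\Big)=O(N).\qquad∎
$$

## Appendix C: Proofs for Gaussian rewards

**Proof sketch:** we realize each bump as the probability of surviving a cheap screening rule. For the lower bound, we observe that Gaussian posteriors are themselves bumps, and apply duality.

We use the usual *median amplification*. Suppose an estimator has root mean squared error at most $\epsilon/4$ and expected cost at most $T$. Aborting it after $16T$ pulls gives an $\epsilon$-accurate answer with probability at least $7/8$. The median of $O(\log(1/\delta))$ independent runs then fails with probability at most $\delta$.

### C.1 Upper bound in Theorem 3

**Lemma 4.** *For every $x$ and $0<h\le1$, a single-arm procedure outputs $Z\in\{0,1\}$ with $\mathbb E[Z\mid\theta]=b_{x,h}(\theta)/2$. It makes $O(1/h)$ expected pulls under every $F\in\mathcal D$.*

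*Proof.* Let $J$ be the least integer with $4^J\ge2/h^2$. For $1\le j\le J$, put $p_j=h^{-2}8^j/\sum_{i=1}^J8^i$. Then
$$
\sum_jp_j=h^{-2},\qquad p_j4^{-j}\le2^{j-J-1},\qquad p_j\ge\tfrac78\,8^{j-J}h^{-2}.
$$
In stage $j$, take the mean $\bar Y$ of $4^j$ new pulls. Keep the arm with probability
$$
\exp\Big(-\frac{p_j(\bar Y-x)^2}{2(1-p_j4^{-j})}\Big).
$$
A Gaussian integral shows that, given $\theta$, the arm passes this stage with probability $(1-p_j4^{-j})^{1/2}e^{-p_j(\theta-x)^2/2}$.

It therefore passes all stages with probability $\beta\,b_{x,h}(\theta)$, where $\beta$ is known and $\beta\ge\prod_{i\ge1}(1-2^{-i})^{1/2}>1/2$. For an arm that passes, output 1 with probability $1/(2\beta)$. In all other cases output 0.

Since the density is at most 1, stage $j+1$ is reached with probability at most $\sqrt{2\pi/p_j}$. The expected number of pulls is at most
$$
4+\sum_{j<J}4^{j+1}\sqrt{2\pi/p_j}=4+O\Big(h4^J\sum_{i\ge1}2^{-i/2}\Big)=O(1/h).\qquad∎
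$$

If $K_g(\epsilon/2)=0$, then $\|g\|_{L^1}\le\epsilon/2$ and we output 0. Otherwise choose $v=\int b_{x,h}\,d\nu$ with $\|g-v\|_{L^1}\le\epsilon/2$, where $\nu$ has total variation $K\le2K_g(\epsilon/2)$. It suffices to estimate $\int v\,dF$ within $\epsilon/2$.

Put $Q=\int h\,d|\nu|\le K$. If $Q\le\epsilon/6$, then $|\int v\,dF|\le\sqrt{2\pi}\,Q\le\epsilon/2$, and we again output 0.

Otherwise, for each fresh arm, draw $(x,h)$ from $h\,d|\nu|/Q$ and run Lemma 4. Use the score $s=\pm2QZ/h$, with the sign of $\nu$ at $(x,h)$. Then
$$
\mathbb Es=\int v\,dF,\qquad \mathbb Es^2\le2\sqrt{2\pi}\,QK,\qquad\mathbb E\ell=O(K/Q).
$$
Averaging $O(QK/\epsilon^2)$ scores gives root mean squared error at most $\epsilon/8$. Rounding this count up is harmless because $QK>\epsilon^2/36$. The expected cost is $O(K^2/\epsilon^2)$, and median amplification completes the proof. ∎

### C.2 Proof of Proposition 1

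Let $F$ and $G$ have densities $\varphi$ and $(1+w)\varphi$. Write $w_k$ for the convolution of $w$ with the $\mathcal N(0,1/k)$ density.

For $k\ge1$ we have $\|w_{2k}\|_\infty\le\sqrt{k/\pi}\,\|w\|_*$. Also, $w_k$ is the convolution of $w_{2k}$ with the $\mathcal N(0,1/(2k))$ density, whose derivative has $L^1$ norm $2\sqrt{k/\pi}$. Hence
$$
\|w_k'\|_\infty\le(2k/\pi)\|w\|_*. \tag{6}
$$

Under $F$, an arm pulled $t$ times has posterior $\mathcal N(\hat\theta_t,1/(t+1))$. The likelihood ratio of $G$ to $F$ for its history is
$$
R_t=1+w_{t+1}(\hat\theta_t)\ge1/2.
$$
Given the history, $\hat\theta_{t+1}$ has variance $1/((t+1)(t+2))$ under $F$. By (6), the $\chi^2$ divergence between the laws of the next reward is
$$
\frac{\operatorname{Var}_F(R_{t+1}\mid\text{history})}{R_t^2}\le\frac{16(t+2)}{\pi^2(t+1)}\|w\|_*^2\le4\|w\|_*^2.
$$
This holds for every history, including the empty one. Since $\mathrm{KL}\le\chi^2$, the chain rule gives $\mathrm{KL}(\mathbb P_G\|\mathbb P_F)\le4N\|w\|_*^2$ for any algorithm.

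The Bretagnolle–Huber inequality says that the two errors of a test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $\mathrm{KL}\ge\log(1/(4\delta))$. ∎

### C.3 Lower bound in Theorem 3

We need two facts about the bump norm. First, a product of two bumps is a narrower bump times a number in $(0,1]$. Therefore
$$
\Big|\int\chi w\Big|\le\|\chi\|_B\|w\|_*\qquad\text{and}\qquad\|\chi w\|_*\le\|\chi\|_B\|w\|_*. \tag{7}
$$
Second, every smooth compactly supported $\chi$ has finite bump norm. Indeed, with $\varphi_h=b_{0,h}/(h\sqrt{2\pi})$, the heat equation gives
$$
\chi=\chi*\varphi_1-\int_0^1h\,(\chi''*\varphi_h)\,dh,
$$
so $\|\chi\|_B\le\|\chi\|_{L^1}+\|\chi''\|_{L^1}$.

Let $\epsilon_1>0$ and $0<K<K_g(\epsilon_1)$. The set $\{v+v':\|v\|_B\le K,\ \|v'\|_{L^1}\le\epsilon_1\}$ is convex, has nonempty interior in $L^1$, and excludes $g$. By Hahn–Banach, some nonzero $w\in L^\infty$ satisfies
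$$
\int gw\ge K\|w\|_*+\epsilon_1\|w\|_\infty.
$$
Scale $w$ so that $\int gw=\epsilon_1$. Then $\|w\|_\infty\le1$ and $\|w\|_*\le\epsilon_1/K$.

Fix a smooth compactly supported $\chi$ equal to $1/\varphi$ on $[-1,1]$. Fix a smooth $\chi_1$ supported in $[2,3]$ with $\int\chi_1\varphi=1$. Set
$$
\tilde w=a\Big(\chi w-\chi_1\int\chi\varphi w\Big),
$$
where the absolute constant $a>0$ is small enough that $\|\tilde w\|_\infty\le1/2$. Then $\int\tilde w\varphi=0$, and (7) gives $\|\tilde w\|_*=O(\epsilon_1/K)$.

The densities $\varphi$ and $(1+\tilde w)\varphi$ belong to $\mathcal D$, and their functional values differ by $a\epsilon_1$. Take $\epsilon_1=3\epsilon/a$, apply Proposition 1, and let $K\uparrow K_g(\epsilon_1)$. If $K_g(\epsilon_1)=0$, the bound is trivial. ∎

## Appendix D: Proof of Corollary 1

**Proof sketch:** one perturbation gives all three lower bounds. The upper bounds combine a multilevel estimate of $F(t)$ with interval search.

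### D.1 Lower bounds

Fix $\theta^*\in\mathbb R$. For small $\eta>0$, let $r=\eta^{1/3}$ and
$$
w_0(\theta)=\frac{\eta(\theta-\theta^*)}{(\theta-\theta^*)^2+r^2}=\eta\int_0^\infty e^{-r\xi}\sin(\xi(\theta-\theta^*))\,d\xi .
$$
The Fourier transform of $b_{x,h}$ has modulus $h\sqrt{2\pi}\,e^{-h^2\xi^2/2}$, whose integral over $\xi\ge0$ is $\pi$. Hence $\|w_0\|_*\le\pi\eta$.

Put $w=w_0-\int w_0\varphi$. The subtracted constant has modulus at most $\pi\eta/\sqrt{2\pi}$, so $\|w\|_*\le2\pi\eta$. Both $\|w\|_\infty$ and $\|w'\|_\infty$ tend to 0 with $\eta$. Since $w_0\ge0$ to the right of $\theta^*$, integrating it over $[\theta^*,\theta^*+1]$ gives
$$
\sigma:=\int_{\theta^*}^\infty w\varphi\ge c\,\eta\log(1/\eta)
$$
for small $\eta$, where $c>0$ depends only on $\theta^*$.

Choose $\eta=C\epsilon/\log(1/\epsilon)$. A large constant $C$ makes $\sigma$ exceed any prescribed multiple of $\epsilon$. By Proposition 1, distinguishing $\varphi$ from $(1+w)\varphi$ takes $\Omega(\epsilon^{-2}\log^2(1/\epsilon)\log(1/\delta))$ pulls.

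For (a) and (b), take $\theta^*=0$. Both densities lie in the stated classes. Their values of $F(0)$ differ by $\sigma$, and their medians differ by at least $\sigma$.

For (c), convert a Gaussian reward $Y$ into $\mathbf 1\{Y>1\}$, a Bernoulli reward with mean $p=\Phi(\theta-1)$. The two reservoirs induce distribution functions $F$ and $G$ for $p$. Their densities at $p=\Phi(\theta-1)$ are $e^{1/2-\theta}$ and $(1+w(\theta))e^{1/2-\theta}$. Both are decreasing for small $\eta$. Moreover $G\ge F/2$, and $F(t)/t\to\infty$ as $t\downarrow0$. So both lie in the class when $\gamma$ is small.

Let $t^*=\psi(F)\in(0,\alpha)$ and take $\theta^*=1+\Phi^{-1}(t^*)$. Then $G(t^*)=t^*/\alpha-\sigma$. Concavity gives $\psi(G)<t^*$, and so
$$
\psi(G)\le\alpha G(t^*)=t^*-\alpha\sigma.
$$
Choosing $\sigma>2\epsilon/\alpha$ proves the lower bound. ∎

### D.2 Upper bounds

The next lemma is a version of the result of Giles and Haji-Ali (2019). We prove it under our assumptions.

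**Lemma 5.** *Suppose that rewards are 1-sub-Gaussian about $\theta$, and that $\mathbb P(|\theta-t|\le r)\le Br$ for all $r>0$. For $\epsilon\le1/2$, one can estimate $F(t)$ within $\epsilon$, with error probability $\delta$, using $O_B(\epsilon^{-2}\log^2(1/\epsilon)\log(1/\delta))$ pulls.*

*Proof.* For $J\ge0$, define a guess $I_J$ of $\mathbf 1\{\theta\le t\}$ as follows. Inspect the sample mean $\bar Y$ after $4^j$ pulls, for $j=0,\dots,J$. Stop once $|\bar Y-t|\ge a_j2^{-j}$, where $a_j=2\sqrt{J-j}$, and output $\mathbf 1\{\bar Y\le t\}$.

Given $\theta$, a wrong output at stage $j$ has probability at most $2\exp(-a_j^2/2-4^j(\theta-t)^2/2)$. Averaging over $\theta$ and summing, $I_J$ is wrong with probability
$$
O_B\Big(\sum_{j\le J}e^{-2(J-j)}2^{-j}\Big)=O_B(2^{-J}).
$$
Continuing past stage $j$ requires either $|\theta-t|\le2a_j2^{-j}$ or $|\bar Y-\theta|\ge|\theta-t|/2$. This has probability $O_B((1+a_j)2^{-j})$, so the expected cost is $O_B(2^J)$.

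Compute $I_J-I_{J-1}$ on a single arm, with $I_{-1}=0$. Its second moment is $O_B(2^{-J})$. Let $J^*=\lceil\log_2(C/\epsilon)\rceil$, with $C$ large in terms of $B$. For each $J\le J^*$, average this difference over $\lceil CJ^*2^{-J}/\epsilon^2\rceil$ fresh arms, and sum the averages.

The expectations telescope, so the bias is $O_B(\epsilon/C)$. The variance is $O_B(\epsilon^2/C)$, and the expected cost is $O_B((J^*)^2/\epsilon^2)$. Apply median amplification. ∎

This proves (a). For (b), let $D(t)=1/2-F(t)$ on $[-1,1]$ and put $\gamma=1/10$. For (c), let $D(t)=F(t)-t/\alpha$ on $[\gamma,1]$. In both cases $D(t)$ has the sign of $\psi(F)-t$, and
$$
|D(t)|\ge\gamma|t-\psi(F)|.
$$
In (c) this follows from concavity and $D(\gamma)\ge\gamma$. Concavity also bounds the density by $2/\gamma$ on $[\gamma/2,1]$, so Lemma 5 applies with $B=4/\gamma$. In (b) it applies with $B=2$.

Given an interval of length $W$ containing $\psi(F)$, estimate $D$ at its midpoint within $\gamma W/4$. The sign of the estimate lets us discard one outer quarter. Stop when $W\le2\epsilon$, and give the $j$-th round from the end error probability $2^{-j}\delta$. The total number of pulls is
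$$
O\Big(\epsilon^{-2}\log^2(1/\epsilon)\sum_{j\ge1}(3/4)^{2j}\log(2^j/\delta)\Big)=O\big(\epsilon^{-2}\log^2(1/\epsilon)\log(1/\delta)\big).\qquad∎
$$
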